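# Prediction with calibrated coverage at every rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based prediction methods report a set of plausible ranks for a new outcome among $n$ calibration outcomes. Their distribution-free coverage guarantee is an average over the $n+1$ possible ranks. We ask whether it can hold for each rank separately. Under exchangeability alone, no procedure with this property improves on ignoring the data. For i.i.d. data, we construct a procedure whose coverage conditional on the rank lies between $1-\alpha$ and $1-\alpha+\epsilon$, for every rank, sample size and distribution. In a monotonically transformed linear model with continuous outcomes and log-concave features, we show that for $\epsilon\le 1/(n+1)$ the least possible excess size over an oracle is of order $\min\{1,\sqrt{\log(1/\epsilon)/n}\}$. Our procedure attains this rate, and the lower bound applies even to procedures designed for the true distribution. Exact calibration therefore has a nonvanishing cost, while calibration to within $e^{-o(n)}$ is asymptotically free.

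*Keywords:* concomitants, conditional coverage, conformal prediction, exchangeability, extended ranks, regression rank scores, transformation model.

## 1 Introduction

A prediction set can have the correct overall coverage rate and still miss most of the outcomes that matter, such as the heaviest rainfalls. Correct coverage conditional on the features does not prevent this. Consider the monotonically transformed linear model (MTLM),
$$Y=G(Z),\qquad Z\mid x\sim N(x^\top\beta,1),$$
where $G$ is non-decreasing. Suppose that $G$ is strictly increasing and $x^\top\beta\sim N(0,1)$. The interval with endpoints $G(x^\top\beta\pm1.28)$ has 80% coverage for every $x$. Conditional on the outcome, its coverage is 93% at the median, 57% at the 95th percentile and 30% at the 99th.

Hoff and Basu (2026) use the MTLM to predict the rank of a new outcome among the observed ones. They study asymptotic coverage given the features, and prove that a conformal version of their method has marginal coverage. Their examples use a third criterion: coverage is plotted against the sample-quantile bin or category of the *outcome*, and flat curves are preferred. Since the quantity being predicted is a rank, the finest version of such a plot has one bin per rank. This suggests a question. Can that curve be guaranteed to be flat, without trusting the model, and at what cost?

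Existing results lie on either side of this question. Coverage within prespecified bins is provided by Mondrian conformal prediction (Vovk, Gammerman and Shafer, 2005; Sadinle, Lei and Wasserman, 2019). This has been extended to finite-dimensional classes of weights (Gibbs, Cherian and Candès, 2025), to randomly placed neighborhoods (Hore and Barber, 2025) and to selection events (Jin and Ren, 2025). At the other extreme, nontrivial distribution-free coverage conditional on the value of a continuous variable is impossible (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). It can be approximated under smoothness assumptions, for example by calibrating on nearby observations (Bugni, Canay and Kim, 2026).

The distribution-free methods above compare the new case with other cases that could have taken its place. Once its rank is given, there are no such cases, and indeed exchangeability permits only trivial rank-conditional guarantees. For marginal coverage, strengthening exchangeability to independence is known to gain little (see Vovk, 2025). In this article we show that for rank-conditional coverage it recovers the performance of an oracle. In particular, the familiar conformal bounds
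$$1-\alpha\ \le\ \text{coverage}\ \le\ 1-\alpha+\frac1{n+1}$$
can be made to hold at every rank. In the MTLM, the optimal cost of doing so is of order $\sqrt{\log n/n}$.

The next section defines rank-conditional coverage and describes two obstacles to it. Section 3 gives the procedure and its finite-sample guarantee, which holds for any ordinal data type. Section 4 gives matching upper and lower bounds on size. A discussion follows in Section 5, and proofs are in the appendix.

## 2 Rank-conditional coverage

### 2.1 Calibration and size

Fix $\alpha\in(0,1)$ and let $N=n+1$. Let $(x_1,Y_1),\dots,(x_N,Y_N)$ be i.i.d. from a distribution $P$ on $\mathbb R^p\times\mathbb R$. The first $n$ cases are the calibration sample, and $(x,Y)=(x_N,Y_N)$ is the new case. Ties are broken by independent uniform labels attached to the cases, so the rank $J$ of $Y$ is uniform on $\{1,\dots,N\}$.

A *procedure* is a possibly randomized rule that maps the calibration sample and $x$ to a set $R\subset\{1,\dots,N\}$. The corresponding prediction set consists of the values $y$ whose extended rank, meaning the set of ranks that $y$ could receive when ties are broken, meets $R$. It contains $Y$ whenever $J\in R$.

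**Definition 1.** A procedure is *valid* if $\Pr(J\in R\mid J=j)\ge1-\alpha$ for every $j$ and $P$. It is *$\epsilon$-calibrated* if
$$1-\alpha\le\Pr(J\in R\mid J=j)\le1-\alpha+\epsilon\qquad\text{for every $j$ and $P$.}$$

These bounds pass to every set of ranks. A single calibrated procedure thus controls coverage in all bins cut at sample quantiles of the calibration outcomes, however many bins are used.

Length is not invariant to $G$, so we measure a set by its probability of false coverage (Pratt, 1961). Let $\tilde Y$ be an independent copy of $Y$, and let $\tilde J$ be its rank among the calibration outcomes. Define
$$\operatorname{size}(R)=\Pr(\tilde J\in R).$$
For continuous outcomes, this is the expected fraction of the outcome distribution that lies in the prediction set. Retaining each rank with probability $1-\alpha$, regardless of the data, is $0$-calibrated and has size $1-\alpha$.

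### 2.2 Two obstacles

The first obstacle is that no argument based only on exchangeability can improve on this trivial rule.

**Theorem 1.** *Suppose $\Pr(J\in R\mid J=j)\ge1-\alpha$ for every $j$ and every exchangeable distribution of the $N$ cases. Then $\operatorname{size}(R)\ge1-\alpha$ under every $P$ with continuous outcomes.*

The second is that the extreme ranks can seldom be excluded, even for i.i.d. data.

**Theorem 2.** *For any valid procedure and any $P$, both $\Pr(1\in R)$ and $\Pr(N\in R)$ are at least $1-e\alpha$. If $R$ always consists of consecutive integers, then $R=\{1,\dots,N\}$ with probability at least $1-2e\alpha$.*

For example, a valid 95% interval of ranks is the entire range more than 72% of the time. We therefore allow $R$ to be an arbitrary set.

## 3 Rank-based calibration

Under independence, a short run of consecutive order statistics carries little information about its exact position in the sample. The probability of an event concerning the run is then a very smooth function of that position. We exploit this by making the errors within a run orthogonal to all polynomials of low degree.

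For integers $k,d\ge1$ and $a\in(0,1)$, define
$$\mathcal D=\Big\{\delta\in[0,1]^k:\ \sum_{i=1}^k i^l(\delta_i-a)=0,\quad l=0,\dots,d-1\Big\}.$$
This set contains the constant vector $(a,\dots,a)$, and nothing else if $k\le d$. For $v\in\mathbb R^k$, let $\delta(v)$ minimize $v^\top\delta$ over $\mathcal D$, taking the minimizer of least norm if there are several.

Up to sign conventions, $\delta(v)$ is the vector of regression rank scores of Gutenbrunner and Jurečková (1992). Using such scores as exclusion probabilities is due to Gibbs, Cherian and Candès (2025). We combine this with a randomly placed window, in the spirit of Hore and Barber (2025).

Let $n_j=\min(j,N+1-j)$. For a candidate rank $j$, choose a block length $k\le n_j$ and a score $V:\mathbb R^p\to[0,1]$, with large values indicating features typical of rank $j$. The score may depend on $j$ and on independent training data. The *block procedure* treats rank $j$ as follows:

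1. Sort the calibration cases by outcome and insert the new case at position $j$.
2. Draw $I$ uniformly from $\{1,\dots,k\}$. Take the block of $k$ consecutive cases in which the new case is the $I$th.
3. Apply $V$ to the features in the block to obtain $v=(v_1,\dots,v_k)$.
4. Exclude $j$ from $R$ with probability $\delta_I(v)$.

The outcomes enter only through their ordering.

**Lemma 1.** *If $d<k\le n_j/2$, then for every score and every $P$,*
$$\big|\Pr(j\notin R\mid J=j)-a\big|\le\Big(\frac{8ek^2}{d\,n_j}\Big)^{d/2}.$$

No smoothness of $P$ is needed. Given $0<\epsilon\le\alpha$, we set
$$a=\alpha-\frac\epsilon2,\qquad d=\Big\lceil2\log\frac2\epsilon\Big\rceil,\qquad q_j=\Big\lfloor\sqrt{n_j/d}\Big\rfloor,\qquad k_j=\max\{1,\lfloor dq_j/8\rfloor\}.\tag{1}$$

**Theorem 3.** *For every $n$ and every choice of scores, the block procedure with parameters (1) is $\epsilon$-calibrated.*

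Near the median, the procedure imposes about $\log(1/\epsilon)$ constraints on about $\sqrt{n\log(1/\epsilon)}$ observations. We show next that the ratio of these two numbers is the cost of calibration.

## 4 Size of calibrated sets in the MTLM

### 4.1 The oracle

Coverage is still required under every distribution, but we evaluate size under the following one.

**Condition M.** $P$ follows the MTLM with $G$ strictly increasing, and the index $\mu=x^\top\beta$ has a log-concave density.

The second requirement holds if $x$ has a log-concave density and $\beta\neq0$. Below, $c$, $C$ and $n_0$ are positive constants that depend only on $\alpha$ and the distribution of $\mu$. A subscript indicates further dependence.

Let $z_u$ be the $u$-quantile of $Z$. Write $P_u$ for the distribution of $x$ given $Z=z_u$, and $P_x$ for its marginal distribution. Define
$$V_u(x)=P_u\big\{x':|z_u-x'^\top\beta|\ge|z_u-x^\top\beta|\big\},\qquad s_u(t)=P_x(V_u\ge t).$$
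The ratio $dP_x/dP_u$ is increasing in $|z_u-x^\top\beta|$. By the Neyman–Pearson lemma, the smallest set with coverage $1-\alpha$ conditional on the *value* of $Y$ is therefore $\{G(z_u):V_u(x)\ge\alpha\}$. This oracle has size
$$s^*=\int_0^1s_u(\alpha)\,du.$$

**Lemma 2.** *Under Condition M:*

*(a) $\mathrm{TV}(P_u,P_v)\le C|\operatorname{logit}u-\operatorname{logit}v|$.*

*(b) $V_u$ is uniform under $P_u$, and $dP_x/dP_u=\ell_u(V_u)$ for a decreasing function with $\ell_u(t)\le1/t$. For all $u$ and all $t\in[0,1]$,*
$$s_u(t)\le s_u(\alpha)-\ell_u(\alpha)(t-\alpha)+C(t-\alpha)^2.$$

*(c) For $\kappa>0$, $u\in[\kappa,1-\kappa]$ and $t,v\in(0,1)$,*
$$\ell_u(\alpha)\ge c_\kappa,\qquad|\ell_u(t)-\ell_u(\alpha)|\ge c_\kappa|t-\alpha|,\qquad|\ell_u(\alpha)-\ell_v(\alpha)|\le C_\kappa|u-v|.$$

*(d) $s^*\le2/\sqrt{\alpha\operatorname{Var}\mu}$.*

By (d), the oracle is far smaller than the bound of Theorem 1 when the signal is strong. Theorems 4 and 5 use the model only through (a)–(c).

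### 4.2 An upper bound

The main step is that each linear constraint costs at most one observation. For uniform scores $w_i$, the ideal rule excludes those below $a$, and the excluded scores have expected sum $ka^2/2$.

**Lemma 3.** *If $w_1,\dots,w_k$ are i.i.d. uniform on $[0,1]$ and $d\le k$, then*
$$\mathrm E\min_{\delta\in\mathcal D}w^\top\delta\le ka^2/2+d.$$

To allow for estimation, say that a score $V$ has *error at most $\eta$ at $u$* if, for all $t\in[0,1]$,
$$|P_u(V\le t)-t|\le\eta,\qquad P_x(V\ge t)\le s_u\big((t-\eta)_+\big)+\eta.$$
The score $V_u$ has error zero at $u$. Let $u_j=j/(N+1)$. Split the ranks into the halves $j\le N/2$ and $j>N/2$, and split each half into *groups* on which $q_j$ is constant.

**Theorem 4.** *Assume Condition M and use parameters (1). Suppose that the ranks in each group share one score, which has error at most $\eta$ at $u_j$ for some $j$ in the group. Then*
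$$\operatorname{size}(R)\le s^*+C\Big\{\sqrt{\log(1/\epsilon)/n}+\epsilon+\eta\Big\}.$$

With normal features, fitting the model does not change the rate, and $G$ need not be estimated.

**Corollary 1.** *Assume Condition M with $x$ multivariate normal. Estimate $\beta$, $\mathrm Ex$ and $\operatorname{Var}x$ from independent training data with error $O_p(n^{-1/2})$, and compute the group scores $V_{u_j}$ from the fitted model. For $\epsilon=1/N\le\alpha$, the block procedure is $\epsilon$-calibrated, and its size given the training data is at most $s^*+O_p(\sqrt{\log n/n})$.*

### 4.3 A lower bound

The next result allows the procedure to use the numerical outcomes, and to be designed with full knowledge of the distribution at which its size is evaluated.

**Theorem 5.** *Assume Condition M and $n\ge n_0$. Every valid procedure has $\operatorname{size}(R)\ge s^*+c/\sqrt n$. If the procedure is $\epsilon$-calibrated with $0\le\epsilon\le1/N$, then*
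$$\operatorname{size}(R)\ge s^*+c\min\Big\{1,\sqrt{\log(1/\epsilon)/n}\Big\}.$$

The proof is of Cramér–Rao type. Calibration must survive small changes to the outcome distribution that shift the ranks. By analytic continuation in the size of the shift, the procedure must then compensate for fluctuations along the ranks at all frequencies up to order $\sqrt{\log(1/\epsilon)/n}$. Doing so makes its decisions noisy, and the noise increases its size.

Theorems 3–5 give our main result. For $\epsilon=0$, the upper bound comes from the trivial rule.

**Corollary 2.** *Under Condition M, uniformly over $n\ge n_0$ and $0\le\epsilon\le1/(n+1)$,*
$$\inf_{R\ \epsilon\text{-calibrated}}\operatorname{size}(R)-s^*\ \asymp\ \min\Big\{1,\sqrt{\frac{\log(1/\epsilon)}n}\Big\}.$$
*In particular, for $\epsilon_n\le 1/(n+1)$, the oracle size is asymptotically attainable if and only if $\log(1/\epsilon_n)=o(n)$.*

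## 5 Discussion

A flat plot of coverage against outcome rank can be guaranteed in finite samples. As in conformal prediction, the working model affects only the size of the sets. Unlike in conformal prediction, exchangeability is not enough.

The proof of Lemma 1 uses only that i.i.d. cases are sorted by a real-valued statistic. Sorting by an independently fitted index, scoring the pair $(x,y)$ and inverting over $y$ gives the same guarantee conditional on the rank of the prediction. Also, any enlargement of a valid set is valid, so it may be joined with an interval that targets coverage given the features.

Some limitations remain. The constants in (1) were chosen for a short proof, and they give the trivial rule at ranks with $n_j\le64d$. In moderate samples, $k$ and $d$ should be chosen from the computable bound (3) below; we have not studied the resulting sizes numerically. If overcoverage is unrestricted, our bounds place the optimal excess size between orders $n^{-1/2}$ and $\sqrt{\log n/n}$, and do not determine the logarithmic factor. Finally, Theorem 2 leaves open the optimal size of intervals that need only be valid away from the extreme ranks.

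## Proofs

The proof of Theorem 5 is the longest and comes last.

For general $P$, let $U_i$ be the probability integral transform of $Y_i$, randomized at atoms by the tie-breaking label. The $U_i$ are uniform and give the ordering of the cases. Let $P_u$ be the distribution of $x_i$ given $U_i=u$, which agrees with Section 4 under Condition M.

Write $(U_{(l)},x_{[l]})$, $l=1,\dots,N$, for the sorted sample. Given the $U_{(l)}$, the $x_{[l]}$ are independent with distributions $P_{U_{(l)}}$. The sorted sample is independent of the ranks, so conditioning on $J=j$ amounts to treating its $j$th case as the new one. Conditioning on $\tilde J=j$ does the same, except that $x_{[j]}$ is replaced by an independent draw from $P_x$.

**Proof of Theorem 1.** Fix $N$ cases with distinct outcomes and present them in uniformly random order. This distribution is exchangeable. Given $J=j$, the new case is the $j$th smallest and the others are in uniformly random order. So for every such configuration, rank $j$ is retained with probability at least $1-\alpha$. Apply this to the calibration cases together with $(x,\tilde Y)$, and average. ∎

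**Proof of Theorem 2.** Let $P'=(1-1/N)P+P^+/N$, where under $P^+$ we have $x\sim P_x$ and, independently, $Y$ uniform on $(y_0,y_0+1)$. The probability that the new case, and no other, comes from $P^+$ is $N^{-1}(1-1/N)^{N-1}\ge1/(eN)$. On this event, the inputs of the procedure have the same distribution as under $P$. Validity under $P'$ gives
$$\frac\alpha N\ge\Pr{}_{P'}(J=N,\ N\notin R)\ge\frac1{eN}\Pr{}_P\Big(N\notin R,\ \max_{i\le n}Y_i<y_0\Big).$$
Let $y_0\to\infty$. The argument for rank 1 is symmetric, and the last claim follows from a union bound. ∎

**Proof of Lemma 1.** Let $m=N-k$. For $0\le r\le m$, the density of $(U_{(r+1)},\dots,U_{(r+k)})$ at $t_1<\dots<t_k$ is
$$\frac{N!}{r!(m-r)!}\,t_1^r(1-t_k)^{m-r}=B_r(\theta)\cdot\frac{N!}{(m+1)!}(1-t_k+t_1)^m,$$
where
$$\theta=\frac{t_1}{1-t_k+t_1},\qquad B_r(\theta)=(m+1)\binom mr\theta^r(1-\theta)^{m-r}.$$
Since $\sum_rB_r=m+1$, the factor multiplying $B_r(\theta)$ is a probability density. It depends only on the spacings $t_{i+1}-t_i$, so $\theta$ is uniform under it.

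Attach conditionally independent features with distributions $P_{t_i}$ to this density, and call the joint law $\nu$. The block starting at position $r+1$ then has density $B_r(\theta)$ with respect to $\nu$. Hence
$$\Pr(j\notin R\mid J=j)-a=\frac1k\int\sum_{i=1}^k(\delta_i-a)B_{j-i}(\theta)\,d\nu.\tag{2}$$
For each $\theta$, we may subtract from $B_{j-i}(\theta)$ any polynomial $p_\theta(i)$ of degree less than $d$. The absolute value of (2) is therefore at most
$$\frac1k\sum_{i=1}^k\int_0^1|B_{j-i}(\theta)-p_\theta(i)|\,d\theta,\tag{3}$$
which does not depend on $P$ or on the score.

Let $\Delta$ denote the forward difference. Newton's formula states that
$$g_i=\sum_{l<d}\binom il\Delta^lg_0+\sum_{l=0}^{i-d}\binom{i-1-l}{d-1}\Delta^dg_l.$$
The coefficients in the second sum total $\binom id$. Applying this to $g_i=B_{j-k+i}$, $0\le i<k$, bounds (3) by
$$\frac{k^d}{d!}\max_{j-k\le r\le j-1-d}\|\Delta^dB_r\|_1.\tag{4}$$

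Put $s=m-r-d$. Differentiating a Bernstein polynomial $d$ times and using Rodrigues' formula gives
$$|\Delta^dB_r(\theta)|=\frac{(m+1)!}{(r+d)!(s+d)!}\Big|\frac{\partial^d}{\partial\theta^d}\,\theta^{r+d}(1-\theta)^{s+d}\Big|=\frac{(m+1)!\,d!}{(r+d)!(s+d)!}\,\theta^r(1-\theta)^s|\mathcal J(\theta)|,$$
where $\mathcal J(\theta)=P_d^{(r,s)}(1-2\theta)$ is a Jacobi polynomial. Its norm is given by
$$\int_0^1\theta^r(1-\theta)^s\mathcal J(\theta)^2\,d\theta=\frac{(r+d)!(s+d)!}{(m+d+1)\,d!\,m!}.$$
By the Cauchy–Schwarz inequality,
$$\|\Delta^dB_r\|_1^2\le d!\,\frac{m+1}{m+d+1}\,\frac{(m+1)!}{(m+1-d)!}\,\frac{r!\,s!}{(r+d)!(s+d)!}\le d!\Big\{\frac{m+1}{(r+1)(s+1)}\Big\}^d.$$
In (4) we have $r+1\ge j/2$ and $s+1\ge(N+1-j)/2$, so the term in braces is at most $8/n_j$. The result follows from $d!\ge(d/e)^d$. ∎

**Proof of Theorem 3.** If $k_j\le d$, the exclusion probability is exactly $a$. Otherwise $q_j>8$, $k_j\le n_j/64$ and $k_j^2\le dn_j/64$. By Lemma 1, the exclusion probability differs from $a$ by at most $(e/8)^{d/2}\le e^{-d/2}\le\epsilon/2$. ∎

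**Proof of Lemma 2.** We use the following bounds for a log-concave density $g$ with distribution function $F_g$ and standard deviation $\sigma$ (Bobkov, 1999; Lovász and Vempala, 2007):
$$\frac{\min(F_g,1-F_g)}{2\sigma}\le g\le\frac1\sigma.\tag{5}$$
Let $\pi$ and $f$ be the densities of $\mu$ and $Z$, both log-concave, and let $\phi$ be the standard normal density. With $z=z_u$, we have $dP_u/dP_x=\phi(z-\mu)/f(z)$. Under $P_u$, the residual $\zeta=z-\mu$ has a log-concave density proportional to $\phi(\zeta)\pi(z-\zeta)$. Its standard deviation $\sigma=\sigma(z)$ is positive and continuous in $z$. It is at most one, since multiplying $\phi$ by a log-concave function cannot increase the variance (Brascamp and Lieb, 1976).

(a) The $z$-derivative of $\phi(z-\mu)/f(z)$ has $L^1(P_x)$ norm $\mathrm E_u|\zeta-\mathrm E_u\zeta|\le1$. So $\mathrm{TV}(P_u,P_v)\le|z_u-z_v|$. Applying (5) to $f$ gives $dz_u/du\le C/\{u(1-u)\}$.

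(b) The score $V_u$ is uniform because $|\zeta|$ has a continuous distribution. Let $r(t)$ be the upper $t$-quantile of $|\zeta|$. Then $\ell_u(t)=f(z)/\phi(r(t))$. This function is decreasing and integrates to one, so $\ell_u(t)\le1/t$.

One of the two tails of $\zeta$ beyond $\pm r(t)$ has probability between $t/2$ and $t$. By (5), the density of $|\zeta|$ at $r(t)$ lies between $\min(t/2,1-t)/(2\sigma)$ and $2/\sigma$. Thus $r$ is locally Lipschitz and, almost everywhere,
$$\frac\sigma2\le-r'(t)\le\frac{2\sigma}{\min(t/2,1-t)},\qquad\ell_u'=\ell_u\,r\,r'.\tag{6}$$
In particular $r(t/2)-r(t)\ge\sigma t/4$, so
$$2/t\ge\ell_u(t/2)\ge\ell_u(t)e^{r(t)\sigma t/4}\ge\ell_u(t)r(t)\sigma t/4.$$
Combining this with (6) gives $|\ell_u'(t)|\le16/\{t^2\min(t/2,1-t)\}$. Since $s_u(t)=\int_t^1\ell_u$, the quadratic bound holds in a fixed neighborhood of $\alpha$. It holds elsewhere because $0\le s_u\le1$ and $\ell_u(\alpha)\le1/\alpha$.

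(c) We have $\ell_u\ge f(z)/\phi(0)$, and (6) gives $r(t)\ge\sigma(1-t)/2$. So $|\ell_u'|\ge c_\kappa$ near $\alpha$. With monotonicity, this gives the first two bounds.

As $z$ increases, both $\mu$ and $\zeta=z-\mu$ increase in likelihood ratio order, because $\phi$ and $\pi$ are log-concave. Every quantile of $\zeta$ is therefore 1-Lipschitz in $z$. By the quantile coupling, so is $r(\alpha)$. Hence $u\mapsto\ell_u(\alpha)$ is locally Lipschitz. It is also bounded, which gives the third bound.

(d) By Chebyshev's inequality, some interval of length $2/\sqrt\alpha$ contains $\mu$ with $P_u$-probability at least $1-\alpha$. Its $P_x$-probability is at least $s_u(\alpha)$, and by (5) it is at most $2/\sqrt{\alpha\operatorname{Var}\mu}$. ∎

We record some consequences of Lemma 2. First, $\operatorname{logit}U_{(l)}$ is distributed as $\log\Gamma_l-\log\Gamma'_{N+1-l}$ for gamma variables with the indicated shapes, and $\mathrm E|\log(\Gamma_l/l)|\le Cl^{-1/2}$. So (a) gives
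$$\mathrm E\,\mathrm{TV}(P_{U_{(l)}},P_{u_j})\le C\big(n_j^{-1/2}+|l-j|/n_j\big)\qquad\text{for }|l-j|\le n_j/2.\tag{7}$$

Second, among functions $0\le\varphi\le1$, the integral $\int\varphi\,\{\ell_u(V_u)-\ell_u(\alpha)\}\,dP_u$ is minimized by $1\{V_u\ge\alpha\}$. Writing $P\varphi$ for $\int\varphi\,dP$, this says
$$s_u(\alpha)\le P_x\varphi+\ell_u(\alpha)(1-\alpha-P_u\varphi).\tag{8}$$
Taking $\varphi=1\{V_v\ge\alpha\}$ and using symmetry yields
$$|s_u(\alpha)-s_v(\alpha)|\le\mathrm{TV}(P_u,P_v)/\alpha.\tag{9}$$

Finally, define $\mathrm{ex}_j=\Pr(j\in R\mid\tilde J=j)-\mathrm E\,s_{U_{(j)}}(\alpha)$. Then
$$\operatorname{size}(R)-s^*=\frac1N\sum_{j=1}^N\mathrm{ex}_j.\tag{10}$$

**Proof of Lemma 3.** We use a stability argument (compare Bousquet and Elisseeff, 2002). Let $\mathbf B$ be the $k\times d$ matrix with entries $i^l$. For $\gamma>0$, let $f=f(w)$ minimize
$$\sum_i\big\{\gamma\log(1+e^{(f_i-w_i)/\gamma})-af_i\big\}$$
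over the column space of $\mathbf B$. The objective is smooth, strictly convex and coercive. Its first-order condition says that the vector with entries $\delta_i=(1+e^{-(f_i-w_i)/\gamma})^{-1}$ belongs to $\mathcal D$.

Differentiating that condition gives $\partial f/\partial w=\mathbf B(\mathbf B^\top\mathbf D\mathbf B)^{-1}\mathbf B^\top\mathbf D$ for a positive diagonal matrix $\mathbf D$. This Jacobian has nonnegative diagonal and trace $d$. Let $f_i^0$ be the value of $f_i$ when $w_i$ is replaced by zero. Then $f_i^0$ is independent of $w_i$, and
$$0\le f_i-f_i^0\le\int_0^1\frac{\partial f_i}{\partial w_i}\,dw_i,\qquad\text{so}\qquad\mathrm E\sum_i(f_i-f_i^0)\le d.$$
Using $f^\top\delta=a\sum_if_i$ and $t/(1+e^{-t/\gamma})\ge t_+-\gamma$, we obtain
$$w^\top\delta=\sum_i\{af_i-(f_i-w_i)\delta_i\}\le\sum_i\{af_i^0-(f_i^0-w_i)_+\}+\sum_i(f_i-f_i^0)+k\gamma.$$
Since $\sup_t\{at-\mathrm E(t-w_i)_+\}=a^2/2$, the expectation is at most $ka^2/2+d+k\gamma$. Let $\gamma\to0$. ∎

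**Proof of Theorem 4.** We may assume that $d\le N$ and $\eta\le1$. At most $512d$ ranks have $q_j<16$, and each has $\mathrm{ex}_j\le1$.

Fix a group $\mathcal G$ with $q=q_j\ge16$, block length $k$, and score $V$ having error at most $\eta$ at $u$. Then $dq/16\le k\le dq/8$ and $|\mathcal G|\le3dq\le48k$. Put $\eta_l=\eta+\mathrm{TV}(P_{U_{(l)}},P_u)$. By (7), every position $l$ in a block used by this group satisfies
$$\mathrm E\eta_l\le\bar\eta:=\eta+C/q.$$

Given the order statistics, the scores $v_l=V(x_{[l]})$ are independent, with distribution functions within $\eta_l$ of uniform. Their randomized conditional probability integral transforms $w_l$ are i.i.d. uniform, are independent of the order statistics, and satisfy $|w_l-v_l|\le\eta_l$.

We first express the procedure through thresholds. Optimality gives $(v-v')^\top\{\delta(v)-\delta(v')\}\le0$, so $\delta_i(v)$ is nonincreasing in $v_i$. Implement step 4 by comparing $\delta_I(v)$ with an independent uniform variable. There is then a threshold $T_j\in[0,1]$, depending only on the other cases and the randomization, such that $j$ is excluded if its score is below $T_j$ and retained if its score is above $T_j$. Therefore
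$$\Pr(j\in R\mid\tilde J=j)\le\mathrm E\,s_u\big((T_j-\eta)_+\big)+\eta.$$
By Lemma 2(b) and (9),
$$\mathrm{ex}_j\le C\big\{|\mathrm ET_j-a|+\mathrm E(T_j-a)^2+\bar\eta+\epsilon\big\}.\tag{11}$$

Let $D_j$ indicate that $j$ is excluded when the $j$th sorted case is the new one. Then $D_j=1\{w_j<T_j\}$ unless $|w_j-T_j|\le\eta_j$. This exception has probability at most $2\bar\eta$, because $w_j$ is independent of $(T_j,\eta_j)$. By Theorem 3, $|\mathrm ED_j-a|\le\epsilon/2$. It follows that
$$|\mathrm ET_j-a|\le\epsilon+2\bar\eta,\qquad\tfrac12\mathrm E(T_j-a)^2\le\mathrm E\big[(w_j-a)(D_j-1\{w_j<a\})\big]+2\bar\eta.\tag{12}$$

In any one block, $w^\top\delta(v)\le\min_{\mathcal D}w^\top\delta+\sum_i|w_i-v_i|$ and $\sum_i\delta_i(v)=ka$. Lemma 3 then gives
$$\mathrm E\sum_i(w_i-a)\big(\delta_i(v)-1\{w_i<a\}\big)\le d+k\bar\eta,$$
and every summand is nonnegative. The group uses at most $49k$ blocks. Each position in each block is used by at most one rank, with probability $1/k$. The expectations on the right of (12) therefore sum over $\mathcal G$ to at most $49(d+k\bar\eta)$.

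Since $k/q\le d$, (11) now gives $\sum_{j\in\mathcal G}\mathrm{ex}_j\le C(d+k\eta+k\epsilon)$. There are at most $2\sqrt{N/d}$ such groups, and their block lengths sum to at most $N$. The theorem follows from (10). ∎

**Proof of Corollary 1.** Calibration follows from Theorem 3. Condition on the training data, and use hats for fitted quantities. Put $\zeta=z_u-x^\top\beta$ and $\hat\zeta=\hat z_u-x^\top\hat\beta$.

The laws of $\hat\zeta$ under $\hat P_u$, of $\hat\zeta$ under $P_u$, and of $\zeta$ under $P_u$ are normal. Their variances are within $O_p(n^{-1/2})$ of the same positive constant. Their means differ by $O_p\{(1+|\Phi^{-1}(u)|)/\sqrt n\}$. The same holds for the laws of $\hat\zeta$ and $\zeta$ under $P_x$. Uniformly over $u\in\{u_1,\dots,u_N\}$, the corresponding total variation distances are therefore at most some $\eta=O_p(\sqrt{\log n/n})$.

The score $\hat V_u$ is a function of $\hat\zeta$ and is uniform under $\hat P_u$. This gives the first error condition. For $0<t<1$, the event $\{\hat V_u\ge t\}$ equals $\{|\hat\zeta|\le\hat r\}$, where $P_u(|\zeta|>\hat r)\ge t-\eta$. Hence
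$$P_x(\hat V_u\ge t)\le P_x(|\zeta|\le\hat r)+\eta\le s_u\big((t-\eta)_+\big)+\eta.$$
The endpoints $t=0,1$ are immediate, and Theorem 4 applies. ∎

For the proof of Theorem 5, fix a valid procedure and a rank $j$. Let $\delta$ now denote the conditional probability, given the sorted sample, that $j$ is excluded when the $j$th case is the new one. For every $P'$ with continuous outcomes, this same function satisfies $\Pr_{P'}(j\notin R\mid J=j)=\mathrm E_{P'}\delta$. Expectations without a subscript are under the distribution $P$ of Condition M.

The variables $W_l=V_{U_{(l)}}(x_{[l]})$ are i.i.d. uniform and independent of the order statistics. Let $\mathcal F$ be generated by all the order statistics and by the $x_{[l]}$ with $l\ne j$. Define
$$\delta^*=1\{W_j<\alpha\},\qquad A=\mathrm E[\delta\mid\mathcal F]-\alpha,\qquad\rho=(\alpha-\mathrm E\delta)+\mathrm E\big[|\delta-\delta^*|\,|W_j-\alpha|\big].$$
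Both terms of $\rho$ are nonnegative.

**Lemma 4.** *We have $\mathrm EA^2\le4\rho$, $\ \mathrm E|\delta-\delta^*|\le2\sqrt\rho$ and $\mathrm{ex}_j\ge-Cn_j^{-1/2}$. If $n_j\ge\kappa N$, then also $\mathrm{ex}_j\ge c_\kappa\rho-C_\kappa/N$.*

*Proof.* Let $b=\mathrm E[|\delta-\delta^*|\mid\mathcal F]$, so that $|A|\le b$. Given $\mathcal F$, the density of $|W_j-\alpha|$ is at most 2, and $|\delta-\delta^*|\le1$. Hence
$$\mathrm E\big[|\delta-\delta^*|\,|W_j-\alpha|\ \big|\ \mathcal F\big]\ge\int_0^{b/2}2t\,dt=b^2/4.$$
This proves the first two claims.

For the third, apply (8) at $u_j$, with $\varphi$ the retention probability given the calibration sample. By validity and (7), $\mathrm EP_{u_j}\varphi\ge1-\alpha-Cn_j^{-1/2}$. Now use (9) and (7).

For the last claim, write $U=U_{(j)}$. A change of measure gives $\mathrm{ex}_j=\mathrm E[(\delta^*-\delta)\ell_U(W_j)]$. Since $\ell_U$ is decreasing, this equals
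$$\mathrm E\big[|\delta-\delta^*|\,|\ell_U(W_j)-\ell_U(\alpha)|\big]+\ell_{u_j}(\alpha)(\alpha-\mathrm E\delta)-\mathrm E\big[\{\ell_U(\alpha)-\ell_{u_j}(\alpha)\}A\big].$$
We have $\mathrm EU=u_j$ and $\operatorname{Var}U\le1/(4N)$, so $U\in[\kappa/4,1-\kappa/4]$ except with probability at most $C_\kappa/N$. By Lemma 2(c), the first two terms total at least $c_\kappa\rho-C_\kappa/N$, and the third is at most $C_\kappa\sqrt{\rho/N}$ in absolute value. The arithmetic–geometric mean inequality completes the proof. ∎

**Proof of Theorem 5.** For an $\epsilon$-calibrated procedure, put $L=\min\{\log(1/\epsilon),N\}$. Then $\log N\le L\le N$ and $\epsilon\le e^{-L}$. For a procedure that is only valid, put $L=1$. It suffices to show that
$$\rho\ge c\sqrt{L/N}\qquad\text{whenever }n_j\ge N/4.\tag{13}$$
Indeed, for any $\kappa\le1/4$, Lemma 4 and (10) then give
$$\operatorname{size}(R)-s^*\ge c\sqrt{L/N}-C\sqrt{\kappa/N}-C_\kappa/N,$$
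with $c$ and $C$ independent of $\kappa$. We choose $\kappa$ small and then $N$ large.

We prove (13) by bounding $\mathrm E[\delta T]$ from both sides for a suitable statistic $T$. Steps 1–4 treat the calibrated case.

*Step 1: Perturbations.* Let $H=[u_j-N^{-1/2},u_j+N^{-1/2})$. For large $N$ we have $H\subset[1/8,7/8]$, and Chebyshev's inequality gives $\Pr(U_{(j)}\in H)\ge3/4$. Divide $H$ into $K=\lceil\sqrt L\rceil$ equal intervals $H_r$, with left endpoints $t_r$. Set
$$m=N|H_r|=2\sqrt N/K,\qquad\omega=\tfrac18\sqrt{L/N}.$$
Then $m\ge1$ and $m\omega\le1/4$.

Let $c_0=\min(\alpha,1-\alpha)/2$ and $\psi=1_{[0,c_0]}-1_{[1-c_0,1]}$. Define
$$M_r=\#\{l:U_{(l)}<t_r\},\qquad\xi_r=\frac{M_r-Nt_r}{\sqrt N},\qquad S_r=\sum_l1\{U_{(l)}\in H_r\}\psi(W_l).$$
We have $\mathrm ES_r^2\le m$. Hoeffding's lemma gives $\mathrm Ee^{\tau\xi_r}\le e^{\tau^2/8}$ for real $\tau$.

For real $\tau$ and $0\le h\le1$, let $P^{\tau,h}$ have density with respect to $P$ proportional to
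$$\exp\big(\tau1\{U<t_r\}/\sqrt N\big)\,\big[1+h1\{U\in H_r\}\psi(V_U(x))\big].$$
Because $\psi(V_U(x))$ has mean zero given $U$, the likelihood ratio of the whole sample is
$$e^{\tau\xi_r}(1+hS_r+Q)\big/\mathrm Ee^{\tau\xi_r}.\tag{14}$$
Here $Q$ collects the products of two or more distinct factors $h1\{U_{(l)}\in H_r\}\psi(W_l)$. These products are orthogonal to each other and to $\delta^*$. So, when $h^2m\le1$,
$$\mathrm E[\delta^*Q]=0,\qquad\mathrm EQ^2\le e^{h^2m}-1-h^2m\le(h^2m)^2.\tag{15}$$

*Step 2: Analytic continuation.* Define the entire function $\Psi(\tau)=\mathrm E[\delta e^{\tau\xi_r}S_r]$. By calibration, the expectations of $\delta$ under $P^{\tau,h}$ and $P^{\tau,0}$ differ by at most $e^{-L}$. From (14), (15) and the Cauchy–Schwarz inequality,
$$h|\Psi(\tau)|\le(e^{-L}+h^2m)\,e^{\tau^2/4}\qquad\text{for real }\tau.$$
Taking $h^2=e^{-L}/m$ gives $|\Psi(\tau)|\le2\sqrt m\,e^{-L/2}e^{\tau^2/4}$. For complex $\tau$, Cauchy–Schwarz gives $|\Psi(\tau)|\le\sqrt m\,e^{(\operatorname{Re}\tau)^2/4}$.

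The function $\Psi(\tau)e^{-\tau^2/4}/(2\sqrt m)$ is thus bounded in modulus by $e^{-L/2}$ on the real line, and by $e^{L/4}$ on the strip $|\operatorname{Im}\tau|\le\sqrt L$. By Hadamard's three-lines theorem, for $|\operatorname{Im}\tau|\le\sqrt L/8$ it is bounded by $\exp(-7L/16+L/32)\le e^{-2L/5}$. Evaluating at imaginary $\tau$, we obtain
$$\big|\mathrm E[\delta\,e^{\mathrm i\lambda(j-M_r)}S_r]\big|\le2\sqrt m\,e^{-2L/5}\qquad\text{for }|\lambda|\le\omega.\tag{16}$$

*Step 3: An upper bound on $\mathrm E[\delta T]$.* Let $g(y)=\{\sin(\omega y/2)/(\omega y/2)\}^2$, the characteristic function of the triangular density on $[-\omega,\omega]$. It satisfies
$$0\le g\le1,\qquad g(y)\ge1-\omega|y|,\qquad\sum_{y\in\mathbb Z}g(y)^2\le C/\omega.$$
Define $T=\sum_rg(j-M_r)S_r$. Average (16) over the triangular density and sum over $r$. Since $N\le e^L$,
$$|\mathrm E[\delta T]|\le C\sqrt L\,N^{1/4}e^{-2L/5}\le C\sqrt L\,e^{-3L/20}.\tag{17}$$
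This tends to zero as $N\to\infty$, uniformly over $L\ge\log N$.

*Step 4: A lower bound on $\mathrm E[\delta T]$.* Separate the term of the new case by writing
$$T=\Gamma\psi(W_j)+T',\qquad\Gamma=\sum_rg(j-M_r)1\{U_{(j)}\in H_r\}\in[0,1].$$
Both $\Gamma$ and $T'$ are $\mathcal F$-measurable, and $\mathrm ET'=0$. Hence $\mathrm E[\delta T']=\mathrm E[AT']$. Also $\mathrm E[\delta^*\psi(W_j)\mid\mathcal F]=c_0$ and $|\psi(w)|\le|w-\alpha|/c_0$. By Lemma 4,
$$\mathrm E[\delta T]\ge c_0\,\mathrm E\Gamma-\rho/c_0-2\sqrt{\rho\,\mathrm ET'^2}.\tag{18}$$

Given $U_{(j)}=u\in H_r$, the $j-1$ smaller values are an ordered uniform sample on $(0,u)$. For large $N$ we have $u\ge u_j/2$, and $j-1\le Nu_j$. The positive integer $j-M_r$ therefore has conditional mean at most
$$1+\frac{(j-1)m}{Nu}\le1+2m\le3m.$$
So $\mathrm E\Gamma\ge\frac34(1-3m\omega)\ge3/16$.

Given $M_r$, the expected number of points in $H_r$ is at most $m/(1-t_r)\le8m$. The binomial variable $M_r$ has point probabilities at most $CN^{-1/2}$. Given the order statistics, the terms of $T'$ are orthogonal, so
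$$\mathrm ET'^2\le8m\sum_r\mathrm E\,g(j-M_r)^2\le CKmN^{-1/2}/\omega\le C/\omega.$$
For large $N$, (17) and (18) now give $c_0/8\le\rho/c_0+C\sqrt{\rho/\omega}$. Since $\omega\le1$, this implies $\rho\ge c\omega$, which is (13).

*Step 5: Procedures that are only valid.* We may assume $\rho\le N^{-1/2}$. Repeat the construction with $K=1$ and $g\equiv1$, so that $m=2\sqrt N$ and $T=S_1$. Validity under $P^{0,h}$, together with (14) and (15), gives
$$h\,\mathrm E[\delta T]\le\rho+h^2m\,\|\delta-\delta^*\|_2.$$
By Lemma 4, $\|\delta-\delta^*\|_2^2\le2N^{-1/4}$. Taking $h=N^{-7/16}$ yields $\mathrm E[\delta T]\le CN^{-1/16}$. On the other hand, (18) holds with $\mathrm E\Gamma\ge3/4$ and $\mathrm ET'^2\le2\sqrt N$. Together these force $\rho\ge cN^{-1/2}$, which is (13) with $L=1$. ∎
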